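# Reinforcing a Graph with Whole Edges: A Min-Max Theorem for Thirds and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Summary.** The known algorithms for reinforcing a graph to a prescribed strength $\sigma$ may buy fractions of edges when $\sigma$ is not an integer. We ask how many *whole* edges are needed, when new edges may join any two vertices and parallel edges are allowed. For fixed $\sigma>1$, this problem is polynomial if $2\sigma$ or $3\sigma$ is an integer, and NP-hard otherwise. The main result is a min-max formula for the case where $3\sigma$ is an integer. Although this case asks for a packing of triples in a matroid, it is governed by ordinary matchings. The free choice of the new edges matters: if only prescribed pairs may be reinforced, the problem is NP-hard unless $2\sigma$ is an integer.

## 1 Introduction

Graphs are loopless and may have parallel edges. For a graph $G=(V,E)$ we put $n:=|V|$. We write $e(S)$ for the number of edges induced by $S\subseteq V$, and $e(S,T)$ for the number of edges between disjoint sets $S$ and $T$. The set of edges joining different classes of a partition $\mathcal P$ of $V$ is denoted by $\delta(\mathcal P)$. The graph is *$\sigma$-strong* if
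$$|\delta(\mathcal P)|\ge\sigma(|\mathcal P|-1)\quad\text{for every partition }\mathcal P\text{ of }V,$$
and the largest such $\sigma$ is its *strength*. Let $qG$ be obtained by taking every edge $q$ times. By the theorem of Tutte and Nash-Williams (see Schrijver 2003), $G$ is $p/q$-strong if and only if $qG$ contains $p$ edge-disjoint spanning trees.

Preissmann and Sebő (2009) treat the reinforcement of a graph as an application of graphic submodular function minimization. In their language of Optimal Cooperation, each edge is a grant of value $1/\sigma$ to two researchers, and the graph is $\sigma$-strong when it is optimal for all researchers to stay together. They state the reinforcement problem with an integer output, and solve it by scaling a greedy solution. This gives integers when the data and $\sigma$ are integers, but not in general. For instance, a star with $L$ leaves can be made $4/3$-strong by fractional edges of total weight $L/3$. At least $L/2$ whole edges are needed, since every leaf must receive one.

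This leads to the following problem, for a fixed real number $\sigma>1$. (For $0<\sigma\le1$, being $\sigma$-strong just means being connected.)

**INTEGER AUGMENTATION, IA($\sigma$)**
Input: a graph $G=(V,E)$.
Output: a smallest multiset $F$ of pairs of vertices such that $G+F$ is $\sigma$-strong.

The minimum is denoted by $\tau_\sigma(G)$.

**Theorem 1.1.** *Let $\sigma>1$ be fixed. If $2\sigma$ or $3\sigma$ is an integer, then IA($\sigma$) can be solved in polynomial time. Otherwise it is NP-hard, and has no polynomial-time approximation scheme unless P = NP.*

Shrinking a $\sigma$-strong subgraph does not affect whether a graph is $\sigma$-strong. Indeed, merging the $j$ classes of a partition that meet the subgraph removes at least $\sigma(j-1)$ edges from $\delta(\mathcal P)$. So shrinking does not change $\tau_\sigma$.

Take a partition maximizing $|\mathcal P|-|\delta(\mathcal P)|/\sigma$, as computed by the algorithm of Preissmann and Sebő. Its classes induce $\sigma$-strong subgraphs, since splitting a class gives no gain. Merging classes gives no gain either, so after shrinking them we have $e(S)\le\sigma(|S|-1)$ for all $S\neq\emptyset$. We call such a graph *reduced*. It suffices to know $\tau_\sigma$ for reduced graphs.

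**Theorem 1.2.** *Let $\sigma=p/3$ with $p\ge4$ an integer, and let $G=(V,E)$ be reduced. Then*
$$\tau_\sigma(G)=\max\left\{\lceil\sigma(n-1)\rceil-|E|,\ \ \max\left\lceil\frac12\left(\sum_{i=1}^t\left\lceil\frac{\mu_i}{2}\right\rceil-3y\right)\right\rceil\right\}.$$
*The inner maximum is over the partitions $\{A,C_1,\dots,C_t\}$ of $V$ with $A\ne\emptyset$. Here $\mu_i:=p|C_i|-3e(C_i)-3e(C_i,A)$, and $y$ is the number of edges joining two different sets $C_i$.*

The earlier results closest to ours are the following.

1. Real-valued reinforcement is polynomial for every $\sigma$ (Cunningham 1985; Gabow 1998; Barahona 2006; Preissmann and Sebő 2009).
2. For integer $\sigma$, the value of $\tau_\sigma$ follows from matroid union; see Bérczi-Kovács and Frank (2025). Frank and Király (2003) treat requirements $k(|\mathcal P|-1)+l$, and Hoppenot and Szigeti (2024) treat packings of hypertrees. In these works the number of trees is an integer.
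3. If $1<\sigma\le n/(n-1)$, then $\sigma$-strong means 2-edge-connected, and the augmentation problem was solved by Eswaran and Tarjan (1976).
4. Bentert et al. (2026) delete edges in order to bound the density of all subgraphs. For rational targets above 1, their problem is polynomial for half-integers and NP-hard otherwise.

The last result suggests a boundary at half-integers. We find that boundary when the pairs to be reinforced are prescribed (Theorem 3.2). For IA($\sigma$) the thirds are tractable as well, and most of the paper is devoted to them. We know of no earlier classification of IA($\sigma$).

In Sect. 2 we prove Theorem 1.2 and give the algorithm. In Sect. 3 we prove the hardness results, and consider costs and an application to rigidity.

## 2 Solution

A new edge of $G$ gives three parallel edges of $3G$, which we call a *triple*. The task is to find as many triples as possible in which no edge is wasted. After a root is chosen, this has a relaxation that is a matching problem. We show that the best root, together with the obvious counting bound, gives the exact answer.

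### 2.1 Distances and Pebbles

Fix an integer $p\ge3$ and a graph $H=(V,E)$. Until the proof of Theorem 1.2, edges are counted in $H$. Put
$$h(S):=p(|S|-1)-e(S),\qquad D:=h(V).$$
We assume that $H$ is *sparse*, that is, $h(S)\ge0$ for all $S\ne\emptyset$. The sparse edge sets are the independent sets of a matroid, the union of $p$ graphic matroids (see Schrijver 2003).

For $X\ne\emptyset$ let $d(X):=\min\{h(S):X\subseteq S\subseteq V\}$. We write $d(u,v)$ for $d(\{u,v\})$ and call it a *distance*; we use similar notation for more vertices. The function $h$ is submodular. Hence $d$ is nonnegative and monotone, and
$$d(X)+d(Y)\ge d(X\cup Y)+d(X\cap Y)\quad\text{if }X\cap Y\ne\emptyset.\tag{SUB}$$
Adding $j$ parallel edges $uv$ keeps $H$ sparse if and only if $d(u,v)\ge j$. Let $\nu=\nu(H)$ be the largest number of triples whose addition keeps $H$ sparse.

**Lemma 2.1.** *Let $a,b,c$ be vertices, not necessarily distinct, and let $\Sigma:=d(a,b)+d(b,c)+d(c,a)$. At least one of the following holds:*

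- *$\Sigma\ge d(a,b,c)+p$;*
- *$\Sigma\ge2d(a,b,c)$, and some vertex $x$ satisfies $d(a,b,x)=d(a,b)$, $d(b,c,x)=d(b,c)$ and $d(c,a,x)=d(c,a)$.*

*In particular, if $d(a,b,c)\ge j$ and $j\le p$, then $\Sigma\ge2j$.*

*Proof.* Let $S_1,S_2,S_3$ attain the three distances. Suppose they have a common vertex $x$. Two applications of submodularity give
$$\Sigma\ge h(S_1\cup S_2)+h((S_1\cap S_2)\cup S_3),$$
and both sets contain $a,b,c$.

Otherwise the pairwise intersections $I_1,I_2,I_3$ are nonempty and disjoint. With $U:=S_1\cup S_2\cup S_3$ we have $\sum|S_i|=|U|+\sum|I_i|$ and $\sum e(S_i)\le e(U)+\sum e(I_i)$. Hence $\Sigma\ge h(U)+\sum h(I_i)+p$. □

Let $r\in V$. An *$r$-pebbling* is a vector $m\in\mathbb Z_+^V$ with $m(S)\le h(S)$ for all $S\ni r$. The name comes from pebble games (Lee and Streinu 2008). Note that $m(r)=0$ and $m(X)\le d(X\cup\{r\})$ for all $X$.

The pebbling is *full* if $m(V)=D$. Every pebbling extends to a full one: the sets $S\ni r$ with $m(S)=h(S)$ are closed under union, and a pebble can be added outside the largest of them.

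By Hall's theorem, a vector $m\in\mathbb Z_+^V$ with $m(r)=0$ is an $r$-pebbling if and only if

> (AS) each edge can be assigned to one of its ends so that $r$ receives no edge, and each $v\ne r$ receives at most $p-m(v)$ edges.

For a full pebbling all these bounds are attained.

We say that $m$ has $\sum_v\lfloor m(v)/2\rfloor$ *pairs*. Let $\varphi(r)$ be the largest number of pairs of an $r$-pebbling, and let $\Phi:=\min_r\varphi(r)$. Then
$$\nu\le\min\{\lfloor D/3\rfloor,\Phi\}.\tag{1}$$
The first bound is clear. For the second, add $\nu$ triples and apply (AS) to the zero pebbling of the resulting graph. The numbers of new edges received by the vertices form an $r$-pebbling of $H$, and each triple contributes a pair.

Our aim is to prove equality in (1) for $p\ge4$. The following lemma starts the induction. We write $\chi_v$ for the unit vector of $v$.

**Lemma 2.2.** *(i) If $D\ge2$, then some distance is at least 2.*

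*(ii) If $p\ge4$, $D\ge3$ and $\Phi\ge1$, then some distance is at least 3.*

*Proof.* (i) An $r$-pebbling $\chi_u+\chi_v$ gives $d(r,u,v)\ge2$. Apply Lemma 2.1.

(ii) Suppose all distances are at most 2. An $r$-pebbling $2\chi_u+\chi_v$ gives $d(r,u,v)\ge3$. Since $3+p>6$, the second alternative of Lemma 2.1 holds for $r,u,v$, with some vertex $x$. By (SUB), $d(x,y)\le2+2-3=1$ for each $y\in\{r,u,v\}$.

As $\varphi(x)\ge1$, some $z$ has $d(x,z)=2$. For each such $y$ the distances among $x,y,z$ sum to at most 5, so $d(x,y,z)=2$ by Lemma 2.1. Now (SUB) gives $d(x,z,r,u,v)=2$, a contradiction. □

From here until the end of the proof of Theorem 1.2 we assume $p\ge4$. The next lemma turns three pebbles into a triple. It plays the role that splitting off has in edge-connectivity augmentation (Frank 1992).

**Lemma 2.3.** *Let $m\ge2\chi_u+\chi_v$ be an $r$-pebbling, where $u=v$ is allowed. Suppose that one of the following holds:*

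*(a) $d(u,v)\ge3$;*

*(b) $d(r,v)\le1$;*

*(c) $d(u,v)\le1$ and $d(r,u,v)\le3$.*

*Then a triple can be added so that the new graph is sparse and $m':=m-2\chi_u-\chi_v$ is an $r$-pebbling of it.*

*Proof.* In case (a), add the triple $uv$.

Suppose (a) fails. Then both (b) and (c) give $d(r,u,v)=3$, with one of the three distances at most 1. By Lemma 2.1 another of them is at least 3, and we add the triple on that pair. Choose $T\supseteq\{r,u,v\}$ with $h(T)=3$. If $S\ni r$ contains the triple, then $h(S\cap T)\ge3$. So, in the old graph,
$$h(S)\ge h(S\cup T)\ge m(S\cup T)\ge m'(S)+3.\qquad\square$$

Adding edges does not increase $d$, so conditions (b) and (c) survive repeated applications of the lemma.

**Lemma 2.4.** *Suppose $D\ge3k$, and some $r$-pebbling has at least $k+1$ pairs, all on vertices at distance at most 2 from $r$. Then $\nu\ge k$.*

*Proof.* The pairs lie on distinct vertices, so we may take the pebbling to be $m=2(\chi_{z_0}+\dots+\chi_{z_k})$. For $i\ne j$ we have $d(r,z_i,z_j)=4$, and Lemma 2.1 gives $d(z_i,z_j)=4$. By (SUB),
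$$d(X)=d(X\cup\{r\})\quad\text{whenever }X\text{ contains two of the }z_i.\tag{2}$$
The cases $k\le1$ are now clear. We use induction for $k\ge2$.

If $D>2k+2$, then $m+\chi_y$ is an $r$-pebbling for some $y$. By (2), $d(z_0,y)+d(z_1,y)\ge d(z_0,z_1,y)\ge5$. So Lemma 2.3(a) applies to $y$ and one of $z_0,z_1$, and the induction hypothesis finishes the proof.

If $D=2k+2$, then $k=2$. By (2), $d(z_0,z_1,z_2)\ge6$, so the triples $z_0z_2$ and $z_1z_2$ can both be added. □

### 2.2 Barriers and Matchings

A *barrier* $B$ is a partition of $V$ into a nonempty *kernel* $A$ and any number of other sets, called its *classes*. For $Z\subseteq V\setminus A$ put
$$\mu(Z):=h(A\cup Z)-h(A)=p|Z|-e(Z)-e(Z,A).$$
A class $C$ is *odd* or *even* according to the parity of $\mu(C)$. The *value* of $B$ is
$$\operatorname{val}(B):=h(A)+\sum_C\lfloor\mu(C)/2\rfloor .$$

**Lemma 2.5.** *Let $B$ be a barrier with kernel $A\ni r$, and let $m$ be a full $r$-pebbling with $j$ pairs. Then $j\le\operatorname{val}(B)$. The inequality is strict if $m(A)>0$, or if $m(v)$ is odd for some vertex $v$ of an even class.*

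*Proof.* Take an assignment (AS). Let $a_C$ be the number of edges between $C$ and $A$ that are assigned to their end in $A$. Then
$$h(A)=m(A)+\sum_Ca_C\qquad\text{and}\qquad m(C)\le\mu(C)+a_C.$$
So $C$ carries at most $\lfloor\mu(C)/2\rfloor+a_C$ pairs, and fewer if $C$ is even and $m$ is odd somewhere on $C$. The kernel carries at most $m(A)$ pairs, and fewer if $m(A)>0$. Add these inequalities. □

We compute $\varphi(r)$ by a matching. This is the familiar reduction of gammoid parity to matching (Tong et al. 1984); see also Fekete (2006) for a related use of matchings in pinning problems.

Define a graph $\Gamma$, whose vertices we call *nodes*. Each $v\in V$ gives $p$ pairwise adjacent nodes, its *slots*. Each edge $uv$ of $H$ gives an *edge-node*, adjacent to all slots of $u$ and of $v$. Let $\Gamma_r$ be $\Gamma$ without the slots of $r$.

A matching of $\Gamma_r$ is *regular* if it covers all edge-nodes. By (AS), a regular matching $M_0$ exists. Given a maximum matching $M$, exchange along the paths of $M\triangle M_0$ that start at edge-nodes missed by $M$. This gives a regular maximum matching that still misses every slot missed by $M$.

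Given a regular matching, put one pebble on $v\ne r$ for each slot of $v$ not matched to an edge-node. This gives a full $r$-pebbling, and every full $r$-pebbling arises in this way. Its pairs correspond to the edges that can be placed between the remaining slots. Hence a maximum matching of $\Gamma_r$ has $|E|+\varphi(r)$ edges and misses $D-2\varphi(r)$ nodes.

Let $X_r$ be the set of nodes missed by some maximum matching of $\Gamma_r$. Let $N_r$ be the set of nodes of $\Gamma_r-X_r$ that have a neighbor in $X_r$. The Gallai–Edmonds theorem (see Lovász and Plummer 1986) says the following.

- The odd components of $\Gamma_r-N_r$ partition $X_r$. They are factor-critical: deleting any one node from such a component leaves a graph with a perfect matching.
- Every maximum matching matches $N_r$ into distinct odd components. It contains a perfect matching of each even component, and a matching of all but one node of each odd component.
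- Every nonempty $Z\subseteq N_r$ has neighbors in more than $|Z|$ odd components.

By symmetry, all slots of a vertex behave alike. We use the following notation:

- $W_r$ is the set of vertices whose slots lie in $X_r$;
- $A_r$ consists of $r$ and the vertices whose slots lie in $N_r$;
- $Y_r$ is the set of edges whose edge-nodes lie in $N_r$;
- $B_r$ is the barrier with kernel $A_r$ that has one class for each component of $\Gamma_r-N_r$ containing slots.

We record four properties of $B_r$.

**(P1)** *Each class induces a connected subgraph of $H$. The edges between different classes are exactly those of $Y_r$, and they join odd classes. The odd classes partition $W_r$. In particular, every edge leaving $W_r$ ends in $A_r$.*

Indeed, an edge-node in $N_r$ has neighbors in two odd components. So the component of a class $C$ consists of $p|C|$ slots and $e(C)+e(C,A_r)$ edge-nodes, and its size has the parity of $\mu(C)$.

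**(P2)** *We have $\operatorname{val}(B_r)=\varphi(r)$. Consequently $\Phi$ is the minimum value of a barrier.*

A maximum matching has $|N_r|+\sum_K\lfloor|K|/2\rfloor$ edges, where $K$ runs over the components. Components without slots are single nodes, so this number equals $|E|+\operatorname{val}(B_r)$. The consequence follows from Lemma 2.5.

**(P3)** *Even classes have $\mu\ge0$. Every nonempty subset $Z$ of an odd class has $\mu(Z)\ge1$.*

For the second statement, delete a slot of $Z$ from its component and take a perfect matching of the rest. The $e(Z)+e(Z,A_r)$ edge-nodes counted in $\mu(Z)$ are matched to slots of $Z$. The first statement follows in the same way, with no deletion.

Given a regular maximum matching, call a class *free* if it contains a missed slot.

**(P4)** *There are $D-2\varphi(r)$ free classes. They are odd, and no edge joins two of them. A free or even class $C$ carries exactly $\mu(C)$ pebbles and $\lfloor\mu(C)/2\rfloor$ pairs.*

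This holds because no node of $N_r$ is matched into the component of a free or even class.

Finally, a class $C$ with no edge to the kernel satisfies
$$\mu(C)=h(C)+p\ge4.\tag{3}$$

### 2.3 Changing the Root

A triple that is a good choice for one root may be a bad choice for another. We therefore compare the decompositions belonging to different roots.

**Lemma 2.6.** *If $r\in W_{r'}$ and $r'\notin W_r$, then $X_r\subsetneq X_{r'}$.*

*Proof.* The slots of $r$ lie in $X_{r'}\setminus X_r$, so it suffices to prove the inclusion. Let $x\in X_r$; it is not a slot of $r'$. Take a maximum matching $M$ of $\Gamma_r$ missing $x$, and a maximum matching $M'$ of $\Gamma_{r'}$ missing a slot $y$ of $r$. We may assume that $M'$ covers $x$.

Let $Q$ be the maximal path of $M\triangle M'$ starting at $x$, and let $z$ be its other end. No interior node of $Q$ is a slot of $r$ or of $r'$.

Suppose $Q$ has even length. Then $M\triangle Q$ is a maximum matching of $\Gamma_r$ missing $z$, so $z$ is not a slot of $r'$. Hence $M'\triangle Q$ is a maximum matching of $\Gamma_{r'}$ missing $x$.

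Suppose $Q$ has odd length. Then $z$ is a slot of $r$, since otherwise $Q$ would augment $M$ in $\Gamma_r$. Both matchings miss $y$, so $y$ is not on $Q$. Hence $(M'\triangle Q)\cup\{yz\}$ is a maximum matching of $\Gamma_{r'}$ missing $x$. □

Call $r$ *optimal* if $\varphi(r)=\Phi$. Call it *minimal* if moreover $X_r$ is inclusionwise minimal among the optimal vertices. By Lemma 2.6,
$$r\in W_{r'}\iff r'\in W_r\qquad\text{for minimal }r,r'.\tag{4}$$

**Lemma 2.7.** *If $r$ is minimal and $a\in A_r$, then $a$ is minimal, $X_a=X_r$, $Y_a=Y_r$ and $A_a\subseteq A_r$.*

*Proof.* Assume $a\ne r$. By Lemma 2.5 and (P2), $a$ is optimal. Obtain $N'$ from $N_r$ by replacing the slots of $a$ by those of $r$. Then $\Gamma_a-N'=\Gamma_r-N_r$ has $|N'|+D-2\Phi$ odd components.

So every matching of $\Gamma_a$ misses at least $D-2\Phi$ nodes of $X_r$, and a maximum matching misses no other node. Thus $X_a\subseteq X_r$, and equality holds by minimality. The remaining statements follow from the definitions. □

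We now come to the main step: a single vertex can be chosen that suits all optimal roots, except in configurations where the triples can be written down directly.

**Theorem 2.8.** *Suppose $\Phi=k\ge2$ and $D\ge3k$. Then $\nu\ge k$, or some vertex belongs to $W_{r'}$ for every optimal $r'$.*

*Proof.* Choose a minimal $r$ with $|A_r|$ as small as possible, and write $A,W,Y$ for $A_r,W_r,Y_r$. By Lemma 2.7, $A_a=A$ for all $a\in A$.

Let $M$ be a regular maximum matching of $\Gamma_r$, and let $m$ be its pebbling. There are $s:=D-2k\ge k$ free classes $C_1,\dots,C_s$. Order them so that the odd numbers $\mu_i:=\mu(C_i)$ are nondecreasing. By (P2) and (P3),
$$h(A)+\sum_{i=1}^s\frac{\mu_i-1}{2}\le k\le s.\tag{5}$$

Put $U:=A\cup C_1\cup\dots\cup C_s$. If $h(A)=0$, then $h(U)=m(U)$ by (P4). In that case every set $S$ meeting $U$ satisfies
$$h(S)\ge h(S\cap U)+h(S\cup U)-h(U)\ge h(S\cap U).$$
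So when $h(A)=0$ and triples are added inside $U$, sparsity need only be checked on subsets of $U$.

**Case 1: $\mu_1\ge3$.**

By (5), $s=k$, $h(A)=0$ and all $\mu_i=3$. Write the pebbles on $C_i$ as $2\chi_{u_i}+\chi_{v_i}$. We have $d(r,u_i,v_i)\le h(A\cup C_i)=3$. If $d(u_i,v_i)\le1$ for all $i$, then $k$ applications of Lemma 2.3(c) give $\nu\ge k$.

Otherwise add the triples $u_iv_{i+1}$, with indices modulo $k$. Let a nonempty set $S\subseteq U$ contain $j$ of them. We must show $h(S)\ge3j$.

If $S$ meets $A$, then $h(S)\ge h(S\cup A)\ge m(S)\ge3j$. If not, let $S$ meet $t$ of the classes. Summing over these classes,
$$h(S)=p(t-1)+\sum_i h(S\cap C_i).$$
This is at least $3j$ when $j\le t-1$. The triples join the classes in a cycle, so the only other possibility is $j=t=k$. Then $S$ contains all the $u_i$ and $v_i$, and $h(S)\ge4(k-1)+2\ge3k$. Thus $\nu\ge k$.

**Case 2: $\mu_1=1$, and no edge joins $C_2$ to $A$.**

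By (3), $\mu_2\ge5$. Then (5) gives $s=k=2$, $h(A)=0$ and $\mu_2=5$. No edge joins $A\cup C_1$ to $C_2$, and $h(C_2)=5-p\le1$.

Let $v$ be the pebbled vertex of $C_1$, so that $d(r,v)\ge1$. Choose $a,b\in C_2$ such that every subset of $C_2$ containing both has $h\ge h(C_2)$. If $h(C_2)=0$, any choice will do. If $h(C_2)=1$, take $b$ outside the largest subset of $C_2$ that contains $a$ and has $h=0$.

Add the triples $ra$ and $vb$. A subset of $U$ containing one of them has $h\ge p$. A subset containing both has $h\ge1+(5-p)+p=6$. Thus $\nu\ge2$.

**Case 3: $\mu_1=1$, and some edge joins $C_2$ to $A$.**

*Claim. No vertex $v\in C_1$ is optimal.*

We construct a matching of $\Gamma_v$ that misses only $s-2$ nodes. Let $K_1,K_2$ be the components of $C_1,C_2$.

There are $p|C_1|-1$ edges inside $C_1$ or between $C_1$ and $A$. Assign each to one of its ends so that $v$ receives none, every other vertex of $C_1$ receives $p$, and $A$ receives $p-1$ in total. Hall's condition holds because, for $\emptyset\ne Z\subseteq C_1$, sparsity and (P3) give
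$$e(Z)\le p(|Z|-1)\qquad\text{and}\qquad e(Z)+e(Z,A)\le p|Z|-1.$$
This assignment matches all nodes of $K_1$ that lie in $\Gamma_v$, and uses $p-1$ slots of $A$.

Let $N^*$ consist of the other $p(|A|-1)+1$ slots of $A$ and the edge-nodes of $Y$. Thus $|N^*|=|N_r|+1$. We check Hall's condition for matching $N^*$ into distinct odd components other than $K_1$. Let $\emptyset\ne Z\subseteq N^*$.

- Suppose $Z$ contains no slot of some $a\in A$. Then $Z\subseteq N_a$. As $X_a=X_r$, the set $Z$ has neighbors in at least $|Z|+1$ of the odd components.
- Suppose $Z$ contains a slot of every vertex of $A$. Then $Z$ has neighbors in the components that $M$ matches to the slots of $A\setminus\{r\}$ and to the edge-nodes of $Z$. It also has a neighbor in $K_2$. These are at least $|Z|$ distinct components, and none is $K_1$.

So $N^*$ can be matched as required. Complete the matching inside the other components, using factor-criticality in the odd ones. The number of missed nodes is $(|N_r|+s)-1-|N^*|=s-2$. The claim is proved.

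Fix $v\in C_1$, and suppose that $v\notin W_{r'}$ for some optimal $r'$. It remains to show that $\nu\ge k$. We may take $r'$ minimal, and we write $A',W',Y'$ for its sets.

Since $W\ne W'$, Lemma 2.7 gives $A\cap A'=\emptyset$. Apply (4) to all pairs in $A\times A'$. It follows that either $A\subseteq W'$, or $A\cap W'=A'\cap W=\emptyset$.

Suppose $A\subseteq W'$. The class $C_1$ is connected, and by (3) it has an edge to $A$. Follow a path from $A$ through $C_1$ to $v$. By (P1), its first vertex outside $W'$ lies in $A'$. This is an optimal vertex of $C_1$, contrary to the claim.

Hence $A\cap W'=A'\cap W=\emptyset$. By (P1), no edge leaves $W_0:=W\cap W'$. So $W_0$ is a union of components of $H$, and it contains neither $r$ nor $r'$. Maximum matchings of $\Gamma_r$ and of $\Gamma_{r'}$ therefore miss the same number $s_0$ of nodes in the corresponding part of $\Gamma$. We count the pairs of $m$ in two disjoint places.

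*Inside $W_0$.* The $s_0$ free classes of $M$ there have no edge to $A$. By (3) and (P4), they carry at least $2s_0$ pairs.

*Inside $W'\setminus W$.* Let $y$ be the number of edges of $Y'$ outside $W_0$. A regular maximum matching of $\Gamma_{r'}$ shows that $B_{r'}$ has at least $s-s_0+y$ odd classes outside $W_0$: the free ones, and those matched to these $y$ edges. At least $s-s_0$ of these classes receive no edge of $Y'$ in the assignment given by $M$. Such a class $C'$ does not contain $r$, so by (P1) and (P3),
$$m(C')\ge p|C'|-e(C')-e(C',A')\ge1.$$
As $C'$ is disjoint from $W$, all values of $m$ on $C'$ are even. So $C'$ carries a pair.

Altogether $k\ge2s_0+(s-s_0)\ge k+s_0$. Thus $s_0=0$, and all $k$ pairs of $m$ lie outside $W$. By Lemma 2.5 none lies in $A$, so they all lie in even classes of $B_r$.

By (P4), the even classes then contribute the whole value $k$ of $B_r$. Hence $h(A)=0$ and all $\mu_i=1$. The $s\ge k$ pebbles of the free classes are therefore at distance at most 1 from $r$. Now $k$ applications of Lemma 2.3(b) give $\nu\ge k$. □

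### 2.4 The Min-Max Theorem and the Algorithm

**Theorem 2.9.** *For $p\ge4$ and every sparse graph $H$,*
$$\nu(H)=\min\Big\{\lfloor D/3\rfloor,\ \min_B\operatorname{val}(B)\Big\}.$$

*Proof.* By (1) and (P2), it suffices to show that $D\ge3k$ and $\Phi\ge k$ imply $\nu\ge k$. We use induction on $k$. The case $k=0$ is trivial and $k=1$ is Lemma 2.2(ii), so let $k\ge2$.

We first choose a vertex $v$ such that
$$\varphi(v)\ge k+1,\ \text{ and }v\text{ lies in an odd class of every barrier of value }k.\tag{6}$$
If $\Phi>k$, any vertex will do. If $\Phi=k$, then by Theorem 2.8 we may assume that some $v$ lies in $W_r$ for all optimal $r$. Since $v\notin W_v$, this vertex is not optimal.

Let $B$ be a barrier of value $k$, and let $r$ lie in its kernel. Then $r$ is optimal. So some full $r$-pebbling with $k$ pairs is odd at $v$, and Lemma 2.5 puts $v$ in an odd class of $B$. This proves (6).

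Take a full $v$-pebbling $m$ with at least $k+1$ pairs. By Lemma 2.4 we may assume that some $u$ has $m(u)\ge2$ and $d(u,v)\ge3$. Add the triple $uv$, and consider any barrier $B$.

- Suppose the kernel contains $u$ and $v$. By Lemma 2.5 applied to $m$, the value was at least $k+2$. It decreases by 3.
- Otherwise $h(A)$ is unchanged, and $\mu$ changes on at most one class, where it decreases by 3. So the value decreases by at most 2. If the value was $k$, then by (6) only the odd class containing $v$ can be affected, and the value decreases by at most 1.

In the new graph every barrier has value at least $k-1$, and $h(V)\ge3(k-1)$. By (P2) and induction, $k-1$ more triples can be added. □

*Proof (of Theorem 1.2).* The graph $H:=3G$ is sparse. We show that
$$\tau_\sigma(G)=\lceil(D-\nu)/2\rceil.\tag{7}$$

Suppose $G+F$ is $\sigma$-strong. Then $3(G+F)$ contains $p$ edge-disjoint spanning trees. By the matroid property, $H$ extends within $3(G+F)$ to a sparse graph with $D$ more edges. At most $\nu$ edges of $F$ have all three copies used. Hence $D\le2|F|+\nu$.

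Conversely, add $\nu$ triples to $H$. Then add two parallel edges at a time, using Lemma 2.2(i), and one last edge if necessary. This takes $\nu+\lceil(D-3\nu)/2\rceil$ steps and gives a sparse graph with $p(n-1)$ edges. In such a graph every partition $\mathcal P$ is crossed by at least $p(|\mathcal P|-1)$ edges. So adding one edge to $G$ for each step makes it $\sigma$-strong. This proves (7).

Now insert Theorem 2.9 into (7), and use the identities
$$\left\lceil\frac{D-\lfloor D/3\rfloor}{2}\right\rceil=\left\lceil\frac D3\right\rceil=\lceil\sigma(n-1)\rceil-|E(G)|,\qquad D-\operatorname{val}(B)=\sum_i\left\lceil\frac{\mu_i}2\right\rceil-3y.\qquad\square$$

The proof gives the following algorithm.

**Augmentation by thirds**

INPUT: a graph $G$ and an integer $p\ge4$.
OUTPUT: a smallest $F$ such that $G+F$ is $p/3$-strong.

0. Shrink $G$ to a reduced graph. Put $H:=3G$ and $F:=\emptyset$.
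1. While $\nu(H)>0$, find a triple $uv$ whose addition keeps $H$ sparse and decreases $\nu(H)$ by exactly 1. Add it to $H$, and add $uv$ to $F$.
2. While $D>0$, put $j:=\min\{2,D\}$ and find $u,v$ with $d(u,v)\ge j$. Add $j$ edges $uv$ to $H$, and one to $F$.
3. Replace each end of an edge of $F$ by any original vertex that it represents.

END.

Sparsity can be tested by matroid union. By Theorem 2.9, each evaluation of $\nu$ takes $n$ maximum matching computations on $O(pn)$ nodes. There are at most $pn$ iterations, each examining at most $n^2$ pairs. So the running time is polynomial in $p$ and the size of $G$.

The case $\sigma=p/2$ with $p\ge3$ is much simpler. Take $H:=2G$ and omit Step 1. By Lemma 2.2(i), a reduced graph receives $\lceil\sigma(n-1)\rceil-|E(G)|$ new edges, and the partition into singletons shows that this is optimal. The first half of Theorem 1.1 is proved.

## 3 Other Denominators and Applications

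### 3.1 Hardness

Three parallel edges can be shared between their ends as $2+1$, so only pairs have to be packed. With four parallel edges, an end that can take just one of them forces the other end to take three. The reduction below creates many such ends.

Put $\rho:=1/\sigma$. Call a graph with edge weights $w$ *strong* if $w(\delta(\mathcal P))\ge|\mathcal P|-1$ for every partition $\mathcal P$. Thus a graph is $\sigma$-strong when it is strong with all weights equal to $\rho$. Whether a graph is strong is unaffected by the following operations:

- replacing parallel edges by one edge of their total weight;
- replacing two edges in series, of weights $w_1,w_2\le1$ with $w_1+w_2\ge1$, by one edge of weight $w_1+w_2-1$;
- shrinking a strong subgraph.

For the second operation, place the middle vertex so as to minimize $w(\delta(\mathcal P))-|\mathcal P|$. It contributes 0 if its two neighbors are in the same class, and $w_1+w_2-1$ otherwise.

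These operations let us imitate edges of other weights. Gadgets with a similar purpose are used by Bentert et al. (2026).

Let $L_1$ be a single edge, whose ends are its *terminals*. Suppose none of $\rho,2\rho,\dots,(t+1)\rho$ is an integer. Obtain $L_{t+1}$ from $L_t$ by adding an edge in parallel if $\lfloor(t+1)\rho\rfloor=\lfloor t\rho\rfloor$, and in series otherwise. Then $L_t$ has $t$ edges and $\lfloor t\rho\rfloor$ inner vertices. The first two operations reduce it to one edge of weight $t\rho-\lfloor t\rho\rfloor$, and we call it a *link* of this weight.

If $\sigma=p/q$ in lowest terms, there are links of all weights $1/p,\dots,(p-1)/p$. If $\sigma$ is irrational, the weights of links are dense in $(0,1)$.

**Theorem 3.1.** *If $\sigma>1$ and neither $2\sigma$ nor $3\sigma$ is an integer, then IA($\sigma$) is NP-hard, and has no polynomial-time approximation scheme unless P = NP.*

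*Proof.* Fix links of weights $\alpha,\beta,\gamma$ satisfying
$$\alpha+\beta\ge1,\qquad\gamma+3\alpha\ge1,\qquad2\gamma+\beta+6\alpha<3,\tag{8}$$
$$\beta+\gamma+\rho\ge2.\tag{9}$$
If $\sigma=p/q$ in lowest terms, then $q\ge4$, and we take $1/p$, $1-1/p$ and $1-3/p$. If $\sigma$ is irrational, put $\varepsilon:=\rho/4$, and take weights exceeding $\varepsilon$, $1-\varepsilon$ and $1-3\varepsilon$ by less than $\varepsilon/9$.

Minimum vertex cover in cubic graphs is NP-hard and APX-complete (Alimonti and Kann 2000). Given a cubic graph $J$ and an integer $K\le|V(J)|$, build $G$ from a vertex $r$ as follows.

- For each $a\in V(J)$, join a new vertex $y_a$ to $r$ by a $\gamma$-link.
- For each edge $f=ab$ of $J$, join a new vertex $z_f$ to $r$ by a $\beta$-link, and to $y_a$ and $y_b$ by $\alpha$-links.
- For $i=1,\dots,K$, join a new vertex $\ell_i$ to $r$ by a $\beta$-link.

Suppose $\{a_1,\dots,a_K\}$ is a vertex cover. Add the $K$ edges $\ell_iy_{a_i}$, and reduce every link to an edge. By (9), each triangle $r\ell_iy_{a_i}$ is strong, so we shrink these triangles into $r$. Each $z_f$ is now joined to $r$ with weight at least $\alpha+\beta\ge1$, and is shrunk into $r$. Finally, each remaining $y_a$ is joined to $r$ with weight $\gamma+3\alpha\ge1$. Hence $\tau_\sigma(G)\le K$.

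Conversely, let $G+F$ be $\sigma$-strong. Call a set $X\not\ni r$ *deficient* if the edges of $G$ meeting it have total weight less than $|X|$. The partition into $V(G)\setminus X$ and singletons shows that $F$ meets every deficient set.

The weight of a link equals the total weight of its edges minus its number of inner vertices. So $\ell_i$, together with the inner vertices of its link, is deficient. These $K$ sets are disjoint.

For $f=ab$, let $X_f$ consist of $z_f,y_a,y_b$ and the inner vertices of the nine links incident with them. It is deficient by the last inequality of (8), and disjoint from the previous $K$ sets. Thus at most $2|F|-K$ ends of edges of $F$ meet all the sets $X_f$.

Assign to $a$ the vertex $y_a$ and the inner vertices of the links at $y_a$. Assign to one end of $f$ the vertex $z_f$ and the inner vertices of its $\beta$-link. Every vertex of $X_f$ is then assigned to an end of $f$. So $F$ yields a vertex cover of size at most $2|F|-K$.

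In particular, $\tau_\sigma(G)\le K$ if and only if $J$ has a cover of size $K$. When $K$ is the minimum size of a cover, a $(1+\eta)$-approximate $F$ yields a $(1+2\eta)$-approximate cover. Since all values of $K$ can be tried, the second assertion follows. □

This completes the proof of Theorem 1.1.

### 3.2 Reinforcement with Costs

We now return to the problem with costs and bounds, keeping the requirement that the output be integer.

**INTEGER REINFORCEMENT, IR($\sigma$)**
Input: a graph $(V,E)$, integer bounds $0\le x_0\le x_1$ on $E$ (where $x_1$ may be infinite), and rational costs $c\ge0$.
Output: integer multiplicities $x_0\le x\le x_1$ that give a $\sigma$-strong graph and minimize $c^\top(x-x_0)$, if such multiplicities exist.

Here the boundary is the one found by Bentert et al. (2026) for density, and the non-integer thirds become hard.

**Theorem 3.2.** *Let $\sigma>1$ be fixed. If $2\sigma$ is an integer, then IR($\sigma$) is polynomial. Otherwise it is NP-hard, even with unit costs and no upper bounds.*

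*Proof.* Suppose $2\sigma$ is not an integer. Choose the links as before. If the denominator is 3, then (9) fails, but (8) and $\gamma+\rho\ge1$ hold in all cases.

Build $G$ with $K=0$, and let $x_0$ be its multiplicities. The pairs that may be reinforced are the adjacent pairs of $G$ and the pairs $ry_a$. Buying $ry_a$ for each vertex $a$ of a cover is feasible, by the same shrinking as before.

Conversely, a purchased edge must meet each $X_f$. Assign to $a$ the pair $ry_a$ and the pairs in links at $y_a$. Assign to an end of $f$ the pairs in the $\beta$-link of $z_f$. Then the purchases give a cover of no greater size. So the optimum equals the minimum size of a vertex cover.

Now let $p:=2\sigma$ be an integer. We use the weighted linear matroid parity algorithm of Iwata and Kobayashi (2019). Given weighted pairs of vectors over a fixed finite field, called *lines*, it finds in polynomial time a minimum weight basis that is a union of lines, if there is one.

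Multiplicities above $\lceil\sigma\rceil$ are useless, since $\lceil\sigma\rceil$ parallel edges already form a $\sigma$-strong graph. So make a list $L$ containing $\min\{x_1(f),\lceil\sigma\rceil\}$ copies of each edge $f$. The first $\min\{x_0(f),\lceil\sigma\rceil\}$ copies cost 0, and the others cost $c(f)$. We need $p$ spanning trees that use each $j\in L$ at most twice, such that the total cost of the used elements is minimum.

Guess the number $t\le|L|$ of elements used exactly once. Over a fixed prime field $\mathbb F$ with more than $p$ elements, take the direct sum of the following spaces:

- $p$ copies of $\mathbb F^{n-1}$, each representing the graphic matroid;
- a plane $\Pi_j$ for each $j\in L$;
- the space $\mathbb F^t$.

For each $j\in L$, of cost $c_j$, introduce the following lines:

- a basis of $\Pi_j$, with weight 0;
- for $i=1,\dots,p$, the vector of $j$ in the $i$-th graphic matroid together with $(1,i)\in\Pi_j$, with weight $c_j/2$;
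- for each unit vector of $\mathbb F^t$, this vector together with $(0,1)\in\Pi_j$, with weight $c_j/2$.

Consider a basis of the whole space made of lines. It has two independent vectors in $\Pi_j$. So it uses the first line of $j$, or two lines of the second kind, or one each of the second and third kinds. These choices mean that $j$ lies in no tree, in two trees, or in one tree. Their weights are $0$, $c_j$ and $c_j$.

Conversely, every family of trees as above gives such a basis for the right value of $t$. Taking the best result over all $t$ solves the problem. □

### 3.3 Adding Hinges

A body-and-hinge framework in $\mathbb R^N$ is described by a graph with a vertex for each rigid body and an edge for each hinge. Put $b:=\binom{N+1}{2}$. By the theorem of Tay (1989) and Whiteley (1988), a generic framework is infinitesimally rigid if and only if $(b-1)G$ contains $b$ edge-disjoint spanning trees.

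This is the case $\sigma=b/(b-1)$. It equals $3/2$ for $N=2$, and has denominator at least 5 for $N\ge3$. Theorems 3.1 and 3.2 give the following.

**Corollary 3.3.** *Consider generic body-and-hinge frameworks in which each hinge joins two bodies, and two bodies may share several hinges. In the plane, a cheapest set of new hinges giving infinitesimal rigidity can be found in polynomial time. In each fixed dimension $N\ge3$, finding a smallest such set is NP-hard, even if any two bodies may be hinged.*

## 4 Conclusion

With whole edges, the complexity of reinforcement depends on the denominator of the target strength $\sigma>1$. Unless P = NP, the polynomial cases are the denominators 1 and 2 when costs are given, and the denominators 1, 2 and 3 when every pair is available at unit cost.

Our results allow parallel edges; we have not treated the variant in which the augmented graph must be simple. Nor have we tried to optimize the running time. It would be interesting to find the optimal triples with only about $n$ matching computations, which is all that the optimal value requires.
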